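\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\po}{\mathsf{po}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\hb}{\mathsf{hb}}
\newcommand{\ob}{\mathsf{ob}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\ppo}{\mathsf{ppo}}
\newcommand{\fence}{\mathsf{fence}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Lab}{\mathsf{Lab}}
\newcommand{\assume}{\mathtt{assume}\ }
\newcommand{\load}{\mathtt{load}\ }

\begin{document}

\title{Fencing Optimally on Every Execution:\\ Possible under TSO and PSO,\\ Impossible under ARMv8, RISC-V and Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tools that enforce robustness against a relaxed memory model select program locations and execute a fence whenever one of them is reached. We ask how few fences are needed if each thread may decide at run time, from its own history, whether to insert a full fence before its next access.

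Under TSO and PSO, every program has one such policy that enforces robustness and, on every execution and in every thread, inserts no more fences than any other that does. This holds for arbitrary data domains and any number of threads, and extends to a class of store-atomic models in which no access overtakes a load. For finite programs under TSO and PSO the policy is finite-state and computable, and deciding whether $k$ inserted fences per execution suffice, with $k$ in binary, is \textsc{ExpSpace}-complete.

Under ARMv8, RISC-V, Power and release/acquire, an optimal policy need not exist, and it is undecidable whether one inserted fence per execution suffices for a finite program with three threads. The cause is a failure of locality: on the three architectures, for every $n$ there is a non-robust program whose violations all need $n$ threads to reorder. For unrestricted programs, this settles a question of Derevenetc, Meyer and Schweizer about Power.
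\end{abstract}

\section{Introduction}

Programmers reason about shared memory in terms of interleavings, that is, under sequential consistency (SC). Processors offer weaker models such as Total Store Ordering (TSO). A program is \emph{robust} against a model if each of its executions has the same control and data dependencies as some interleaving~\cite{SS88}. Fences can make any program robust, but executing a fence is expensive. The price of SC for a program is therefore the number of fences it has to execute.

Bouajjani, Derevenetc and Meyer~\cite{BDM13} reduced robustness against TSO to SC reachability and used the reduction to attack this cost. Given estimates of how often each location is visited, they compute a cheapest set of locations at which to put fences. The result is optimal among sets of locations, and for one workload. It does not tell us how many fences the program needs. A fence may be necessary on one visit to a location and useless on all others. Unrolling a loop, duplicating code, or guarding the fence by a test can then beat every set of locations by an unbounded factor.

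We optimize over all these possibilities at once. A \emph{fence policy} lets each thread decide, from everything it has done and read so far, whether to fence before its next access. It is \emph{valid} if it makes the program robust. There are two reasons to expect trouble. Saving a fence on one execution could force extra fences on another, so that no policy is best. Moreover, the threads have incomparable information, and synthesis in such settings is usually undecidable~\cite{PR79,PR90}. We show that the memory model decides whether these obstacles arise.

Our main result is that neither arises under TSO or Partial Store Ordering (PSO). \emph{Every program has a valid policy that is at least as cheap as every valid policy, on every execution and in every thread} (Theorem~\ref{thm:opt}). Its cost is given by a min--max formula: it is the largest number of disjoint stretches of the thread's history that are exposed to an attack. No workload is needed, and there is no bound on data, addresses, threads or buffers. The theorem holds for all \emph{load-ordered} models, a class in which a store reaches all other threads at once and no access overtakes a load. We also give a policy with one bit of state per location that is never worse than any valid set of locations (Theorem~\ref{thm:bits}).

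For TSO and PSO we then compute the optimum. For finite programs it is a finite automaton per thread, of doubly exponential size. This size is unavoidable even for constant-factor approximations. Deciding whether a budget of $k$ inserted fences per execution can be met is \textsc{ExpSpace}-complete (Theorem~\ref{thm:finite}). The budget problem remains decidable when the threads of a finite program are replicated arbitrarily often (Theorem~\ref{thm:param}).

Finally, both obstacles do arise if loads may be reordered, as in ARMv8, RISC-V and Power. They also arise under release/acquire, which orders loads but is not store-atomic. In these models some programs have no policy within any factor of the best on each execution, and the budget problem is undecidable for $k=1$ (Theorem~\ref{thm:undec}). What breaks is \emph{locality}, the principle that a non-robust program has a violation in which only one thread reorders. On the three architectures no bounded number of reordering threads is enough (Theorem~\ref{thm:nolocal}).

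Throughout, we count only inserted full fences. Fences already in the program and the local bookkeeping of a policy are not charged. A policy neither moves accesses nor adds shared ones. We have not implemented the constructions.

\paragraph{Related work:}
Fence insertion goes back to Shasha and Snir~\cite{SS88}. Later methods enforce robustness~\cite{BDM13,AKNP14}, persistence~\cite{AAN15}, safety properties~\cite{AACLR12} or declared orderings~\cite{BLP15}. They all optimize over positions in the code. The conditional fences of Lin, Nagarajan and Gupta~\cite{LNG10} are skipped at run time with the help of hardware that observes other processors, so they are not policies in our sense. Another line of work shows that implementations of certain specifications must synchronize~\cite{AGHKMV11,NM25}. We fix the program and determine the exact number of fences on each execution. To our knowledge, neither the existence of such an optimum nor the decidability of the budget problem has been studied.

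Locality was proved for TSO in~\cite{BMM11}, and for a family of store-buffer models including PSO in~\cite{DMS17}. The latter paper names locality for Power, possibly under restrictions on programs, as a major challenge. Our Theorem~\ref{thm:attacks} is a history-sensitive form of these results and of the attacks of~\cite{BDM13}, with one direct proof for all load-ordered models. Its witnesses are SC executions one step short of a violation, an idea of Burckhardt and Musuvathi~\cite{BM08}. Checking robustness is in \textsc{PSpace} for Power~\cite{DM14}, for release/acquire~\cite{LM19}, and for all prefix-closed models definable in Kleene algebra with tests~\cite{KSAP26}. So the complexity of checking does not reveal the divide that we find for optimal enforcement.

Optimality in all runs is a notion from distributed agreement~\cite{DM90}. Once Theorem~\ref{thm:attacks} is available, our policy is the classical greedy rule for piercing intervals. The undecidability proof hands machine configurations to two mutually uninformed players, as in~\cite{PR79,PR90}.

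\section{Parallel Programs}

\paragraph{Syntax}
Fix a set of addresses and a set of values containing $0$. A \emph{program} is a possibly infinite set of threads. A thread has local states, one of them initial, and each local state offers a set of \emph{requests}. A request has an address and is a load, a store of a given value, or a read-modify-write (RMW) with a partial function $f$. It may be \emph{flagged}, which means that the program itself executes a full fence just before it.

Completing a request yields an \emph{event} and determines the next local state. A store is completed in one way. A load or RMW can be completed with any value $v$ as the value read, and the RMW writes $f(v)$ if this is defined. Events are \emph{reads} and \emph{writes} accordingly, so a store is a write that is not a read. A \emph{history} $h=h_1\cdots h_{|h|}$ of a thread is a finite sequence of events that it can produce from its initial state. \emph{Gap} $j$ of $h$ is the point just before $h_j$. The interval $(i,j]$ consists of the gaps $i+1,\dots,j$, which are those between $h_i$ and $h_j$.

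The assembly language of~\cite{BDM13}, with registers and labelled instructions, is a special case in which a request is a local state together with an instruction. We model a local instruction as a load from an address that nobody writes, and \texttt{mfence} as a flagged such load. We add RMWs, flags on any instruction, and $\assume x=v$, a load after which the thread stops unless it has read $v$. A program in this language is \emph{finite} if it has finitely many threads and an explicitly given finite domain of values and addresses. Its local states, events and memory contents then have descriptions of polynomial size.

\paragraph{Executions}
An \emph{execution}, called a trace in~\cite{BDM13}, has one history per thread, all but finitely many empty. It carries the following relations.
\begin{itemize}
\item The program order $\po$ contains the pairs $(h_i,h_j)$ with $i<j$ of each history.
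\item The source relation $\rf$ links a write to each read that takes its value from it. Address and value must agree. A read has at most one source, and a read without a source reads the initial $0$.
\item The store order $\co$ is a strict total order on the writes to each address.
\item The conflict relation $\fr$ links a read $r$ to each write $w\neq r$ to the same address, provided $r$ has no source or its source is $\co$-before $w$.
\end{itemize}
Let $\com=\rf\cup\co\cup\fr$, let $\ext$ consist of the $\com$-edges between different threads, and let $\hb=\po\cup\com$. We require executions to be \emph{coherent}: no $\hb$-cycle has all its events at one address. A $\com$-edge inside a thread therefore follows $\po$, and $\hb=\po\cup\ext$. An execution is \emph{SC} if $\hb$ is acyclic. Equivalently, it arises from an interleaving in which every read returns the latest value written~\cite{SS88}.

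\paragraph{Memory Models}
A gap is \emph{closed} if a full fence is executed in it, and \emph{open} otherwise. The relation $\fence$ contains the $\po$-pairs that have a closed gap between them. Given the closed gaps, a memory model says which executions are \emph{allowed}. All our models allow every SC execution.

\begin{definition}
A \emph{load-ordered} model assigns to each history a relation $\ord\subseteq\po$ with two properties. Whether $(h_i,h_j)\in\ord$ depends only on $h_1\cdots h_j$ and $i$. Moreover, $(h_i,h_j)\in\ord$ for $i<j$ whenever $h_i$ is a read or both events write the same address. With $\ppo=(\ord\cup\fence)^+$, an execution is allowed iff $\ob=\ppo\cup\ext$ is acyclic.
\end{definition}

For PSO we take the least possible $\ord$. For TSO, $(h_i,h_j)\in\ord$ iff $h_i$ is a read or $h_j$ is a write. This is the standard axiomatic description of the store-buffer semantics~\cite{OSS09,AMT14}. Store-store barriers in the program text can be expressed by a larger $\ord$.

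\section{Fence Policies}

\begin{definition}
A \emph{fence policy} $\pi$ gives a bit $\pi_t(h,q)$ for each thread $t$, history $h$ of $t$, and request $q$ offered after $h$. It \emph{fences} gap $j$ of a history $h$ if this bit is $1$ for $h_1\cdots h_{j-1}$ and the request of $h_j$.
\end{definition}

The decision is thus taken before the value of the next load is known. Under $\pi$, a gap is closed if its request is flagged or $\pi$ fences it. A \emph{violation} is an allowed execution that is not SC, and $\pi$ is \emph{valid} if there is none. A policy is \emph{finite-state} if each thread's decision depends only on the request and on the state of a deterministic finite automaton that reads the history. A \emph{fence set} $F$ of labels, as in~\cite{BDM13}, is the policy that fences exactly the requests with a label in $F$.

Let $\cost(\pi,h)$ be the number of gaps of $h$ that $\pi$ fences. For an execution $G$, let $\cost(\pi,G)$ be the sum over its histories. All valid policies allow the same executions, namely the SC ones, so they can be compared execution by execution. We also study the \emph{budget problem}.
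\begin{quote}
{\bf Given:} A finite program and a number $k$ in binary.\\
{\bf Problem:} Is there a valid policy $\pi$ with $\cost(\pi,G)\le k$ for all SC executions $G$?
\end{quote}

\begin{example}\label{ex:loop}
At label $\ell_0$, thread $t$ jumps to $\ell_1$ or to $\ell_2$. At $\ell_1$ it stores to $x$, at $\ell_2$ it loads $y$, and in both cases it returns to $\ell_0$. Thread $u$ stores to $y$ and then executes a flagged load of $x$. Suppose $t$ performs $n\ge1$ stores followed by $n$ loads of $y$. We will see that under TSO every valid fence set costs at least $n$ on this history, while the optimal policy costs $1$.
\end{example}

\section{Attacks on Fence Policies}

Fix a program and a load-ordered model. We show that validity splits into independent conditions, each asking for a fence in one interval of one history. The conditions refer only to SC executions and do not depend on the policy.

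For a history $h$ and a position $i$, let $D(h,i)$ consist of $h_i$ and its $\ppo$-successors when only the flagged gaps are closed. These are the events that have to wait if $h_i$ is delayed.

\begin{definition}
An \emph{attack} $(t,h,i)$ consists of a thread $t$, a history $h$ of $t$ and a position $i$ of $h$. A \emph{witness} is an SC execution in which $t$ has history $h$ and the following hold.
\begin{description}
\item[(A1)] All events of $D(h,i)$ are stores, and none has an outgoing $\ext$-edge.
\item[(A2)] There is an $\hb$-path from $h_i$ to the last event of a thread $u\neq t$, and after that event $u$ offers a request for the address of $h_i$.
\end{description}
The attack is \emph{feasible} if it has a witness. A policy \emph{hits} the attack if it fences a gap of $h$ in $(i,|h|]$.
\end{definition}

In a witness, the first edge of the path in (A2) must be in $\po$. Hence $i<|h|$ for every feasible attack.

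\begin{theorem}[Characterization of Valid Policies]\label{thm:attacks}
In a load-ordered model, a policy is valid iff it hits every feasible attack.
\end{theorem}

\begin{proof}
\textbf{A missed attack yields a violation.}
Let $H$ be a witness for an attack $(t,h,i)$ that $\pi$ does not hit. Write $a=h_i$, let $x$ be its address, and let $D=D(h,i)$. We complete the request of $u$ to a new event $m$. If $m$ reads, its source is the immediate $\co$-predecessor of $a$, or it reads $0$ if there is none. If $m$ writes, we insert it into $\co$ immediately before $a$. Call the result $G$. Edges between old events are unchanged, so every $\hb$-cycle of $G$ contains $m$. The edges leaving $m$ go exactly to $a$ and its $\co$-successors. By (A1) these belong to $t$, and hence to $D$.

Let $B$ be the set of accesses of $t$ to $x$ from $a$ onwards. Its writes lie in $D$. They have no outgoing $\ext$-edge in $H$ and no edge to $m$. Its reads take their values from $a$ or its $\co$-successors, by coherence of $H$. So no edge between events at $x$ leaves $B$, and $G$ is coherent. Likewise no $\ext$-edge leaves $D$ in $G$. No $\ppo$-edge leaves $D$ either, because $\pi$ fences nothing in $(i,|h|]$. Hence no $\ob$-cycle contains $m$, and $G$ is allowed. The edge $m\to a$ and the path in (A2) give an $\hb$-cycle.

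\medskip\noindent
\textbf{A violation yields a missed attack.}
Let $G$ be a violation under $\pi$ with the fewest events.

\emph{Step 1: removable events.}
Let $M$ be the set of events that are last in their thread and are not the source of a read. Deleting one of them leaves an allowed execution, which is SC by minimality. Thus
\begin{equation}\label{eq:all}
\text{every $\hb$-cycle of $G$ contains all of $M$.}
\end{equation}
A last event outside $M$ is the source of a read in another thread. That read is the last event of its thread or $\ppo$-precedes it. As $\ob$ is acyclic, repeating this argument ends in $M$. So $M\neq\emptyset$, every last event has an $\ob$-path to $M$, and every event has a $(\po\cup\rf)$-path to $M$. These paths may be empty.

\emph{Step 2: the attacker.}
Choose $m\in M$ with no non-empty $\ob$-path to $M$. Let $X$ be the set of events reachable from $m$ by non-empty $\ob$-paths. By Step~1, $X$ contains no last event, and therefore no read. It is closed under $\ob$-successors. It is also closed under $\co$-successors, since $\co\subseteq\ext\cup\ord$.

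Take a simple $\hb$-cycle. It contains $m$, and it leaves $m$ by an edge $m\to a$ in $\ext$. This edge is in $\co\cup\fr$, and $a\in X$. Let $t$ be the thread of $a$ and $u\neq t$ the thread of $m$.

Let $c$ be the last event of $X$ on the cycle before it returns to $m$, and let $\rho$ be the part from $c$ to $m$. There is an $\ob$-path from $m$ to $c$ through $X$, and with $\rho$ it forms a cycle. By~\eqref{eq:all} and $M\cap X=\emptyset$, all of $M$ lies on $\rho$ after $c$. Now follow a $(\po\cup\rf)$-path from $a$ to an event of $M$, and from there follow $\rho$ to $m$. The resulting path $\gamma$ meets $m$ only at its end, and
\begin{equation}\label{eq:gamma}
\text{each edge of $\gamma$ is in $\po\cup\rf$ or joins two events outside $X$.}
\end{equation}

We claim that the last edge $p\to m$ of $\gamma$ is in $\po$. Suppose it is in $\com$. If $m$ is not a write, then $p$ is its source and $m\to a$ is in $\fr$, so $(p,a)\in\co$. If $m$ is a write, coherence gives $(m,a)\in\co$ and $(p,m)\in\co\cup\fr$. Since $a$ is not a read, $(p,a)\in\co\cup\fr$. In both cases we obtain a cycle that avoids $m$, against~\eqref{eq:all}. So $p$ is an earlier event of $u$.

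\emph{Step 3: the witness.}
Let $h$ be the history of $t$, let $a=h_i$, and let $Y\subseteq X$ consist of $a$ and its $\ppo$-successors. The last event of $t$ is not in $X$, so all gaps in $(i,|h|]$ are open. Hence $\pi$ does not hit $(t,h,i)$, and $Y=D(h,i)$. Since $X$ contains no read, $Y$ consists of stores, and no other thread reads from $Y$.

Obtain $H$ from $G$ by deleting $m$ and moving the writes of $Y$ to the end of $\co$ at each address, keeping their relative order. We check that $H$ is coherent. Let $y$ be an address written by $Y$. Let $B$ be the set of accesses of $t$ to $y$ from its first write to $y$ in $Y$ onwards. The writes in $B$ are exactly the writes of $Y$ to $y$. By coherence of $G$, the source of a read in $B$ is that first write or a $\co$-successor, so it lies in $X$. It belongs to $t$, as otherwise the read would be in $X$, and so it lies in $B$. Conversely, every read with a source in $B$ is in $B$. Thus in $H$ no edge between events at $y$ leaves $B$. The edges inside $B$, and those between events at $y$ outside $B$, are as in $G$. So $H$ is coherent.

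In $H$, no $\ext$-edge starts in $Y$ and no $\ppo$-edge leaves $Y$. Every edge of $H$ that is not in $G$ ends in $Y$. An $\ob$-cycle of $H$ would need such an edge. It would then stay in $Y$ and consist of $\ppo$-edges, which is impossible. So $H$ is allowed. It has fewer events than $G$, hence it is SC, and it satisfies (A1).

The part of $\gamma$ from $a$ to $p$ survives in $H$. By~\eqref{eq:gamma}, this is clear except for an $\fr$-edge $r\to w$ with $w\notin X$. There the source of $r$, if any, is $\co$-before $w$ and thus outside $X$, so the edge is unaffected. After its last event in $H$, thread $u$ offers the request of $m$, whose address is that of $a$. This gives (A2). \qed
\end{proof}

\section{The Optimal Policy}

Let $h$ be a history of $t$ and $1\le i<j\le|h|$. We call $(i,j]$ \emph{critical} in $h$ if the attack $(t,\,h_1\cdots h_{j-1}e,\,i)$ is feasible for some event $e$ that completes the request of $h_j$. The decisions of a policy on gaps up to $j$ do not depend on $e$. So Theorem~\ref{thm:attacks} says that a policy is valid iff it fences a gap in every critical interval of every history.

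Whether $(i,j]$ is critical depends only on what the thread knows in gap $j$. The following rule therefore defines a policy $\pi^*$, by induction on $j$:
\begin{quote}
Fence gap $j$ iff some critical interval $(i,j]$ contains no gap that has already been fenced.
\end{quote}
Let $\nu(h)$ be the largest number of pairwise disjoint critical intervals in $h$.

\begin{theorem}[Optimality on Every Execution]\label{thm:opt}
For every program and every load-ordered model, $\pi^*$ is valid. For every valid policy $\pi$ and every history $h$ of any thread,
\[
\cost(\pi^*,h)=\nu(h)\le\cost(\pi,h).
\]
Within any interval of gaps of $h$, $\pi^*$ fences at most one more gap than $\pi$.
\end{theorem}

\begin{proof}
By construction $\pi^*$ fences a gap in every critical interval, so it is valid. Every valid policy, including $\pi^*$, needs separate fences for disjoint critical intervals and so costs at least $\nu(h)$. Let $g_1<\dots<g_k$ be the gaps of $h$ that $\pi^*$ fences. Each $g_l$ is due to a critical interval $(i_l,g_l]$, and $i_l\ge g_{l-1}$ for $l>1$. These intervals are disjoint, so $k\le\nu(h)$. Finally, $\pi$ fences a gap in each $(g_{l-1},g_l]$, which gives the last claim. \qed
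\end{proof}

The same policy therefore minimizes the worst-case cost and the expected cost under every distribution on SC executions. The formula also gives complete certificates for lower bounds. If $k$ fences are unavoidable on a history, then $k$ SC witnesses prove it.

Return to Example~\ref{ex:loop}. By (A1), the path in (A2) can leave $t$ only at a load of $y$. So every critical interval contains the gap before the first such load, and $\nu\le1$. The attack on a store that is followed by one jump and one load is feasible: let $u$ store to $y$ afterwards. Hence a valid fence set contains $\ell_0$ or $\ell_2$, and costs at least $n$. The same witness shows $\nu=1$.

The policy $\pi^*$ may need much memory. If we only want to compete with fence sets, one bit per label is enough. Suppose all requests carry labels from a finite set $\Lab$, which threads may share. In the policy $\pi^{\Lab}$, each thread keeps a set $S\subseteq\Lab$, initially empty. On a request it adds the label to $S$. If $\Lab\setminus S$ is now not a valid fence set, it fences and empties $S$.

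\begin{theorem}\label{thm:bits}
In a load-ordered model, $\pi^{\Lab}$ is valid, and $\cost(\pi^{\Lab},h)\le\cost(F,h)$ for every valid fence set $F$ and every history $h$.
\end{theorem}

\begin{proof}
Suppose $\pi^{\Lab}$ misses a feasible attack $(t,h,i)$. In gap $|h|$, the set $S$ contains the labels of $h_{i+1},\dots,h_{|h|}$. Then $\Lab\setminus S$ misses the attack and is not valid. So gap $|h|$ is fenced, a contradiction.

By Theorem~\ref{thm:attacks}, supersets of $F$ are valid. Whenever $\pi^{\Lab}$ fences, we thus have $F\cap S\neq\emptyset$. So $F$ fences one of the gaps that contributed to $S$. For different fences of $\pi^{\Lab}$ these sets of gaps are disjoint. \qed
\end{proof}

The tests made by $\pi^{\Lab}$ are ordinary robustness queries, at most $2^{|\Lab|}$ in total, and they do not depend on the execution.

\section{Computing the Optimal Policy}

In this section the model is TSO or PSO.

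\subsection{An Automaton for Feasible Attacks}

We write an attack $(t,h,i)$ as the word $h$ with position $i$ marked. The non-deterministic automaton $\mathcal A_t$ simulates an interleaving of the program. It reads the events of $t$, and the events of other threads are silent moves. After the mark it also keeps an address $x_0$, a bit $b$, a set $Z$ of frozen addresses, a set $T$ of tainted threads, and for each address a level in $0<\mathsf r<\mathsf w$. The levels are those of the helper instrumentation in~\cite{BDM13}. The rules are as follows.
\begin{enumerate}
\item The marked event must be a store. Its address becomes $x_0$. We set $b=0$, $Z=\{x_0\}$ and $T=\{t\}$. The level of $x_0$ is $\mathsf w$, and all others are $0$.
\item A later event of $t$ sets $b$ to $1$ if its request is flagged. The event is \emph{delayed} if now $b=1$, or if it is a write (TSO), or a write to $x_0$ (PSO). A delayed event must be a store, and its address is added to $Z$.
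\item Threads other than $t$ may not access addresses in $Z$.
\item An event after the mark is \emph{tainted} if its thread is in $T$, or it reads an address of level $\mathsf w$, or it writes an address of non-zero level. Its thread is then added to $T$. The level of its address is raised to $\mathsf w$ if it writes, and to at least $\mathsf r$ otherwise.
\end{enumerate}
A state is accepting if some thread in $T\setminus\{t\}$ offers a request for $x_0$.

\begin{lemma}\label{lem:aut}
$\mathcal A_t$ accepts exactly the feasible attacks of $t$.
\end{lemma}

\begin{proof}
Count the marked event as delayed and tainted. As long as all delayed events are stores, induction on positions shows that they are exactly the events of $D(h,i)$. An $\ext$-edge from such a store leads to a later access of another thread to a frozen address. Conversely, consider the first such access. It is a $\co$-successor of a delayed store, or it reads from the latest store of $t$ to that address, which is delayed. So the rules block precisely the interleavings that violate (A1).

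Each case of Rule~4 yields an $\hb$-path from an earlier tainted event. Conversely, every $\hb$-edge points forward in the interleaving, and an edge from a tainted event triggers one of the cases. So the tainted events are those reachable from $h_i$, and acceptance expresses (A2). \qed
\end{proof}

\subsection{Finite Programs}

For an integer $c\ge1$, call a valid policy $\pi$ \emph{$c$-competitive} if $\cost(\pi,G)\le c\cdot\cost(\pi^*,G)$ for all SC executions $G$.

\begin{theorem}\label{thm:finite}
Under TSO and under PSO the following hold.
\begin{enumerate}
\item For a finite program of size $n$, the policy $\pi^*$ is finite-state. Automata for it with $2^{2^{\mathrm{poly}(n)}}$ states can be computed.
\item There are finite programs of size $\mathrm{poly}(n)$ for which every $c$-competitive finite-state policy needs at least $2^{\lfloor 2^n/(2c)\rfloor}$ states.
\item The budget problem is \textsc{ExpSpace}-complete, already for two threads.
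\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. For the upper bounds, note that $\mathcal A_t$ has $2^{\mathrm{poly}(n)}$ states. After history $h$, let $g$ be the last fenced gap, or $1$ if there is none. The thread keeps two sets of states of $\mathcal A_t$, both closed under silent moves. The set $K$ contains the states reached by reading $h$ without a mark. The set $Q$ contains those reached by reading $h$ with a mark at some position $i\ge g$.

By Lemma~\ref{lem:aut}, $\pi^*$ fences before request $q$ iff some completion of $q$ leads from $Q$ to acceptance. In that case $Q$ is emptied. When the event $e$ occurs, the new $K$ consists of the $e$-successors of $K$. The new $Q$ consists of the $e$-successors of $Q$ and the successors of the old $K$ under the marked $e$. This proves Item~1.

By Theorem~\ref{thm:opt}, the budget cannot be met iff $\pi^*$ fences $k+1$ times in some interleaving. We guess the interleaving step by step and maintain the sets of all threads and a counter. This takes exponential space, and Savitch's theorem gives membership in \textsc{ExpSpace}. \qed
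\end{proof}

\subsection{Parameterized Programs}

A \emph{parameterized program} has infinitely many copies of each thread of a finite program. An execution involves finitely many of them, so a valid policy has to work for any number of copies.

\begin{theorem}\label{thm:param}
For parameterized programs under TSO or PSO, $\pi^*$ is computable and the budget problem is decidable. If the program has no RMWs, then $\pi^*$ is effectively finite-state.
\end{theorem}

\begin{proof}
The \emph{class} of a thread other than $t$ is its local state together with its membership in $T$. As in~\cite{GS92,BDM13}, it suffices to count the threads in each class and to create initial threads at will. This turns $\mathcal A_t$ into a vector addition system with states. Acceptance of a given word is then a coverability question, which is decidable~\cite{Rac78}. So criticality is decidable and $\pi^*$ is computable.

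By Theorem~\ref{thm:opt}, the budget cannot be met iff some interleaving has $k+1$ critical intervals such that those in the same thread are disjoint. We simulate an interleaving with counters and keep the at most $k+1$ threads concerned in the control state. For each interval we run a copy of the automaton with its own counters. The copy reads the events of its thread and places the mark at the left end of the interval. At the right end it reads some completion of the current request and must accept. The control state enforces disjointness. Success of all copies is again a coverability question.

Without RMWs we use the copycat argument of~\cite{EGM13}. Directly after a load or store, another thread of the same class can repeat the step. It reaches the same class, and memory and levels do not change further. Replace the counters by the set of classes seen so far, where a step adds its target class and removes none. Every run with counters is matched by a run with sets. Conversely, for every run with sets and every $N$, there is a run with counters that reads the same word, reaches the same control state, and has at least $N$ threads in each class of the set. This follows by induction on the run: start the last step with $2N$ threads per class and let $N$ of them take it. So a finite automaton accepts the feasible attacks, and the construction of Theorem~\ref{thm:finite} applies. \qed
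\end{proof}

\section{Beyond Load-Ordered Models}

The programs in this section use only plain loads and stores to constant addresses. All requests are flagged except those preceded by the symbol $\circ$.

\subsection{Models}

We call a model \emph{load-reordering} if it has the following properties on such programs.
\begin{description}
\item[(R1)] In every allowed execution, $\fence\cup\ext$ is acyclic.
\item[(R2)] An execution is allowed if $\hb$ becomes acyclic when we delete the $\po$-edges between consecutive loads of different addresses that are separated by an open gap.
\end{description}
The axiomatic models of ARMv8~\cite{PFDFSS18}, RISC-V~\cite{RV19} and Power~\cite{AMT14} are load-reordering, with \texttt{dmb sy}, \texttt{fence rw,rw} and \texttt{sync} as full fences. In the first two, $\fence\cup\ext$ is contained in an order that must be acyclic. In Power, a $\com$-path followed by a $\fence$-edge belongs to the propagation order, which must be acyclic. This gives (R1). Besides coherence, all three forbid only cycles made of $\com$-edges, fences and preserved program order. None preserves the order of the load pairs in (R2), even if a branch separates the loads. So (R2) holds, and the branches that implement a policy do not affect it.

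Under \emph{release/acquire}, full fences behave like RMWs on one extra address~\cite{LGV16}. Put a fence node into each closed gap and extend $\po$ to these nodes. An execution is allowed iff the fence nodes have a total order such that the transitive closure $\prec$ of this order, $\po$ and $\rf$ satisfies the following: if $e\prec e'$, then $e\ne e'$ and there is no $\com$-path from $e'$ to $e$. Property (R1) holds here too, because the fence nodes met along a path in $\fence\cup\ext$ must increase in the total order.

\subsection{Failure of Locality}

For $n\ge2$, the program $\mathcal P_n$ has the following threads, where $y_{n+1}$ stands for $x$:
\[
\begin{array}{rl}
d:&\ x:=1;\ \ s_1:=1\\
t_i:&\ y_i:=1;\ \ \assume s_i=1;\ \ \circ\ \assume y_{i+1}=0;\ \ s_{i+1}:=1
\qquad(1\le i\le n).
\end{array}
\]
Only one history of $t_i$ leads to $\circ$, so we can speak of \emph{the gap} of $t_i$.

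\begin{theorem}[No Locality]\label{thm:nolocal}
In a load-reordering model, $\mathcal P_n$ has a violation iff the gaps of all of $t_1,\dots,t_n$ are open.
\end{theorem}

\begin{proof}
Call the events of $t_i$, in order, $A_i,B_i,C_i,E_i$, and those of $d$ $W_x,W_s$. Order the addresses by $y_1<s_1<y_2<\dots<s_n<x<s_{n+1}$. A $\com$-edge keeps the address, and the $\po$-edges of each $t_i$ increase it. By coherence, every $\hb$-cycle therefore uses $W_x\to W_s$. It can enter $W_x$ only from $C_n$, which must read $0$. Since $C_n$ is executed, $B_n$ reads from $E_{n-1}$, so $t_{n-1}$ has passed both its tests. Continuing downwards, all tests succeed. Thus, up to the presence of $E_n$, there is only one execution that is not SC. For each $i$ it contains the cycle
\[
W_x\to W_s\to B_1\to E_1\to\dots\to B_i\to C_i\to A_{i+1}\to C_{i+1}\to\dots\to C_n\to W_x .
\]
All its edges except possibly $B_i\to C_i$ are in $\fence\cup\ext$. So (R1) forbids the execution if the gap of some $t_i$ is closed. If all gaps are open, delete the edges $B_i\to C_i$. The remaining edges respect the order
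\[
A_1,C_1,\dots,A_n,C_n,\ W_x,W_s,\ B_1,E_1,\dots,B_n,E_n ,
\]
so (R2) allows the execution. \qed
\end{proof}

Each of the $n$ threads can thus restore robustness alone. On the three architectures it does not even need a full fence: it suffices that its two loads are in preserved program order. For ARMv8 and RISC-V the displayed cycle is then forbidden directly. For Power, the part from $C_n$ through $W_x$ to $C_i$ and each part $C_j\to A_{j+1}\to C_{j+1}$ are then edges of the propagation order of~\cite{AMT14}. So a locality theorem for Power, as asked for in~\cite{DMS17}, has to exclude the loop-free programs $\mathcal P_n$.

\subsection{A Choice between Two Threads}

We use two threads $t_1,t_2$ with one gap each, and four alternative codes for a third thread $d$.
\[
\begin{array}{l|l|l}
&\text{ load-reordering}&\text{ release/acquire}\\\hline
t_1&\text{ as in }\mathcal P_2&\ s:=1;\ \circ\ z:=1\\
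t_2&\text{ as in }\mathcal P_2&\ \assume z=1;\ \circ\ \assume x=0\\\hline
d_0&\ s_1:=1;\ s_2:=1\ &\ z:=1\\
d_1&\ y_2:=1;\ s_1:=1&\ z:=2;\ \load s\\
d_2&\ x:=1;\ s_2:=1&\ x:=1;\ \load z\\
d_\vee\ &\ x:=1;\ s_1:=1&\ x:=1;\ \load s
\end{array}
\]
With $d_0$ or $d_\vee$, running $d,t_1,t_2$ one after the other gives an SC execution that passes both gaps. With $d_0$, there are also SC executions that pass either gap alone.

We let the three threads first run a \emph{preamble}, by which we mean flagged code on other addresses.

\begin{lemma}\label{lem:choice}
Consider a load-reordering model or release/acquire. With $d_0$ there is no violation. With $d_i$, $i\in\{1,2\}$, every violation passes the gap of $t_i$ and leaves it open. With $d_\vee$, every violation passes both gaps and leaves them open. Conversely, with $d_1$, $d_2$ or $d_\vee$, if the gaps just named are open after a complete SC execution of the preamble, then that execution extends to a violation.
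\end{lemma}

\begin{proof}
By (R1), the preamble part of an allowed execution has no $\hb$-cycle. No edge leads back into it, so it meets no cycle. Order the remaining addresses as in Theorem~\ref{thm:nolocal}, or by $s<z<x$. The $\po$-edges of $t_1$, $t_2$ and $d_0$ increase the address. So there is no cycle with $d_0$.

Each other code has one $\po$-edge, and it decreases the address. A simple cycle uses it once and then climbs back. For $d_i$, the only $\po$-edge available for the climb is the one across the gap of $t_i$. By (R1), this gap is open in a violation. For $d_\vee$ in a load-reordering model, the proof of Theorem~\ref{thm:nolocal} applies.

For $d_\vee$ under release/acquire, a cycle forces $t_2$ to read $z$ from $t_1$, and the loads of $s$ and $x$ to read $0$. Let $\varphi_d$ be the fence node before the load of $d$, and suppose one of the two gaps holds a fence node $\varphi$. If $\varphi\prec\varphi_d$, the store to $s$ precedes the load of $s$ in $\prec$. If $\varphi_d\prec\varphi$, the same holds for $x$. Both are forbidden.

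For the converse, use the following executions after the preamble. With $d_\vee$, run all threads. With $d_i$, run $d$ and $t_i$, and for $d_2$ under release/acquire also $t_1$. All tests succeed, a load of $d$ reads $0$, and $z:=1$ is $\co$-before $z:=2$ where both occur. Each of these executions has an $\hb$-cycle. In a load-reordering model they are allowed by (R2): for $d_i$ every cycle crosses the gap of $t_i$, and for $d_\vee$ see Theorem~\ref{thm:nolocal}.

Under release/acquire, list the preamble as an interleaving, followed by $t_1$, $t_2$ and $d$. Order the fence nodes by this list, so that $\prec$ respects it. The only $\com$-paths that end earlier in the list than they start begin at the load of $d$. They end at $s:=1$ for $d_1$ and $d_\vee$, and at $z:=1$ or its reader for $d_2$. As the named gaps are open, no $(\po\cup\rf)$-path leads from these events to a fence node or to $d$. So they do not precede the load of $d$ in $\prec$, and the execution is allowed. \qed
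\end{proof}

\subsection{Undecidability}\label{sec:undec}

Threads can exchange words over a \emph{channel} made of two addresses. For the $j$-th letter, $j\ge1$, the sender stores the letter and the parity of $j$ to the first address. It then loads the second address and stops unless it finds this parity. The receiver loads the first address, stops unless it finds the parity of $j$, and stores the parity to the second. The initial value counts as even, and all requests are flagged.

By induction on $j$, in an SC execution the receiver obtains a prefix of the word sent, and the sender proceeds past a letter only after it has been acknowledged. Every word can be transmitted without either side stopping. The history of a successful receiver is determined by the word. We close each word with an end marker.

\begin{theorem}\label{thm:undec}
Consider release/acquire or any load-reordering model, in particular ARMv8, RISC-V or Power.
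\begin{enumerate}
\item There is a finite program for which every valid policy has positive cost on some SC execution on which another valid policy has cost $0$.
\item The budget problem is undecidable, already for three threads, no RMWs and $k=1$. It stays undecidable if the policy is required to be finite-state.
\end{enumerate}
\end{theorem}

\begin{proof}
For Item~1, take no preamble and let $d$ choose between $d_0$ and $d_\vee$. By Lemma~\ref{lem:choice}, a policy is valid iff it fences the gap of $t_1$ or that of $t_2$. Suppose it fences the gap of $t_i$. On an SC execution that passes this gap alone, the policy that fences only the other gap has cost $0$.

For Item~2, take a deterministic Turing machine with empty input, and write its configurations as words. In the preamble, $t_1$ and $t_2$ each receive a word from $d$ on separate channels. Thread $d$ chooses one of four modes:
\begin{enumerate}
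\item[(a)] send the same configuration to both threads, then run $d_\vee$;
\item[(b)] send a configuration to $t_2$ and its successor to $t_1$, then run $d_0$;
\item[(c)] send the initial configuration to both, then run $d_2$;
\item[(d)] send the same rejecting configuration to both, then run $d_1$.
\end{enumerate}
It guesses the two words letter by letter and in step. A configuration and its successor differ only around the head, so finitely many local states suffice.

The history of $t_i$ at its gap is determined by the word it has received. For a policy $\pi$, let $T_i$ be the set of words after which $\pi$ fences this gap. By Lemma~\ref{lem:choice}, $\pi$ is valid iff every configuration is in $T_1\cup T_2$, the initial one is in $T_2$, and all rejecting ones are in $T_1$.

Suppose $\pi$ is valid and meets the budget $1$. By mode (a), no configuration is in both sets. By mode (b), the successor of a configuration in $T_2$ is not in $T_1$, and so it is in $T_2$. Hence $T_2$ contains all reachable configurations and no rejecting one. The machine does not reject.

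Conversely, suppose the machine does not reject. Let $T_2$ be the set of reachable configurations, let $T_1$ be its complement, and fence nothing else. This policy is valid, and in every mode at most one thread fences. So the budget can be met iff the machine does not reject, which is undecidable.

If the machine accepts, $T_2$ is finite and this policy is finite-state. If it rejects, no valid policy meets the budget. A decision procedure for the finite-state version would thus separate accepting from rejecting machines, and these sets are recursively inseparable. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AACLR12} P.~A. Abdulla, M.~F. Atig, Y.-F. Chen, C.~Leonardsson, A.~Rezine. Counter-example guided fence insertion under TSO. TACAS 2012.
\bibitem{AAN15} P.~A. Abdulla, M.~F. Atig, T.~P. Ngo. The best of both worlds: Trading efficiency and optimality in fence insertion for TSO. ESOP 2015.
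\bibitem{AKNP14} J.~Alglave, D.~Kroening, V.~Nimal, D.~Poetzl. Don't sit on the fence: A static analysis approach to automatic fence insertion. CAV 2014.
\bibitem{AMT14} J.~Alglave, L.~Maranget, M.~Tautschnig. Herding cats: Modelling, simulation, testing, and data mining for weak memory. ACM TOPLAS 36(2), 2014.
\bibitem{AGHKMV11} H.~Attiya, R.~Guerraoui, D.~Hendler, P.~Kuznetsov, M.~M. Michael, M.~Vechev. Laws of order: Expensive synchronization in concurrent algorithms cannot be eliminated. POPL 2011.
\bibitem{BLP15} J.~Bender, M.~Lesani, J.~Palsberg. Declarative fence insertion. OOPSLA 2015.
\bibitem{BDM13} A.~Bouajjani, E.~Derevenetc, R.~Meyer. Checking robustness against TSO. arXiv:1208.6152, 2012. Conference version in ESOP 2013.
\bibitem{BMM11} A.~Bouajjani, R.~Meyer, E.~M\"ohlmann. Deciding robustness against total store ordering. ICALP 2011.
\bibitem{BM08} S.~Burckhardt, M.~Musuvathi. Effective program verification for relaxed memory models. CAV 2008.
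\bibitem{CFGMW78} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, M.~Wegman. Exact and approximate membership testers. STOC 1978.
\bibitem{DM14} E.~Derevenetc, R.~Meyer. Robustness against Power is PSpace-complete. ICALP 2014.
\bibitem{DMS17} E.~Derevenetc, R.~Meyer, S.~Schweizer. Locality and singularity for store-atomic memory models. arXiv:1703.04603, 2017.
\bibitem{DM90} C.~Dwork, Y.~Moses. Knowledge and common knowledge in a Byzantine environment: Crash failures. Inf. Comput. 88(2), 1990.
\bibitem{EGM13} J.~Esparza, P.~Ganty, R.~Majumdar. Parameterized verification of asynchronous shared-memory systems. CAV 2013.
\bibitem{GS92} S.~M. German, A.~P. Sistla. Reasoning about systems with many processes. J. ACM 39(3), 1992.
\bibitem{KSAP26} G.~Kobus Conrado, S.~Spengler, M.~F. Atig, A.~Pavlogiannis. A unifying metatheorem on weak-memory robustness. arXiv:2611.22663, 2026.
\bibitem{LGV16} O.~Lahav, N.~Giannarakis, V.~Vafeiadis. Taming release-acquire consistency. POPL 2016.
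\bibitem{LM19} O.~Lahav, R.~Margalit. Robustness against release/acquire semantics. PLDI 2019.
\bibitem{LNG10} C.~Lin, V.~Nagarajan, R.~Gupta. Efficient sequential consistency using conditional fences. PACT 2010.
\bibitem{NM25} R.~Nataf, Y.~Moses. Time, fences and the ordering of events in TSO. arXiv:2508.11415, 2025.
\bibitem{OSS09} S.~Owens, S.~Sarkar, P.~Sewell. A better x86 memory model: x86-TSO. TPHOLs 2009.
\bibitem{PR79} G.~L. Peterson, J.~H. Reif. Multiple-person alternation. FOCS 1979.
\bibitem{PR90} A.~Pnueli, R.~Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
\bibitem{PFDFSS18} C.~Pulte, S.~Flur, W.~Deacon, J.~French, S.~Sarkar, P.~Sewell. Simplifying ARM concurrency: Multicopy-atomic axiomatic and operational models for ARMv8. POPL 2018.
\bibitem{Rac78} C.~Rackoff. The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. 6, 1978.
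\bibitem{SS88} D.~Shasha, M.~Snir. Efficient and correct execution of parallel programs that share memory. ACM TOPLAS 10(2), 1988.
\bibitem{RV19} A.~Waterman, K.~Asanovi\'c (eds.). The RISC-V Instruction Set Manual, Volume I: Unprivileged ISA, 2019.
\end{thebibliography}

\appendix
\section{Lower Bounds for TSO and PSO}\label{app:lower}

Both lower bounds of Theorem~\ref{thm:finite} use one program scheme, built from languages $L_1,\dots,L_N$ and the channel of Section~\ref{sec:undec}.

Thread $t$ chooses a word $w$ and sends it to $u$. It makes no other choices. It then runs $N$ rounds, each of the form
\[
x:=1;\quad \circ\ \load y;\quad \text{send a tick to }u .
\]
Thread $u$ first chooses an index $p\in\{1,\dots,N\}$. It tests whether $w\in L_p$ while receiving $w$, and then receives the $N$ ticks. If the test succeeded, it may execute $y:=1;\ \load x$ just before receiving tick $p$. All requests are flagged, local ones included, except the loads of $y$ in $t$. Let $h_w$ be the complete history of $t$ that sends $w$ and always reads $y=0$. It occurs in an SC execution, because $u$ may skip its store to $y$.

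\begin{lemma}\label{lem:rounds}
The policy that only fences the load of $y$ in those rounds $r$ with $w\in L_r$ is valid. Every valid policy fences all these gaps of $h_w$.
\end{lemma}

\begin{proof}
Consider a witness for an attack at position $i$ of a history $h$. By (A1), the path in (A2) leaves the attacking thread at an event after $h_i$ that is not in $D(h,i)$. Given the flags, $h_i$ must be the store to $x$ in some round $r$ of $t$, and the event must be the load of $y$ in that round. The path continues with an $\fr$-edge to the store of $u$ to $y$. In particular $w\in L_p$.

If $p<r$, this store precedes the acknowledgement of tick $p$, which precedes the load. That gives an $\hb$-cycle in an SC execution. If $p>r$, then $u$ has read tick $r$ from a store in $D(h,i)$, against (A1). So $p=r$, and the policy hits the attack. By Theorem~\ref{thm:attacks} it is valid.

Conversely, let $w\in L_r$. Let $u$ choose $p=r$, run $t$ along $h_w$ up to and including the load of $y$ in round $r$, and let $u$ store to $y$. This is a witness for an attack whose interval is the single gap before that load. \qed
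\end{proof}

\paragraph{Number of States}
We use the counting argument for approximate membership from~\cite{CFGMW78}. Let $N=2^n$, let $t$ send a word $w\in\{0,1\}^N$, and let $L_r$ contain the words whose $r$-th bit is $1$. With binary counters the program has size $\mathrm{poly}(n)$. Thread $t$ clears its data before the rounds, so the remainder of $h_w$ is the same for all $w$.

Let $s=\lfloor N/(2c)\rfloor$. We may assume $s\ge1$. If $w$ has exactly $s$ ones, Lemma~\ref{lem:rounds} and Theorem~\ref{thm:opt} show that $\pi^*$ costs $s$ on an SC execution containing $h_w$. For a $c$-competitive finite-state policy, the state at the start of the rounds determines the set of rounds in which it fences the load of $y$. This set contains the positions of the ones and has at most $cs$ elements. So one state serves at most $\binom{cs}{s}$ such words, and the number of states is at least
\[
\binom{N}{s}\Big/\binom{cs}{s}\ \ge\ \Big(\frac{N}{cs}\Big)^{s}\ \ge\ 2^{s}.
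\]

\paragraph{Hardness}
Fix a deterministic Turing machine that decides an \textsc{ExpSpace}-complete language. On an input of length $n$, write its configurations as blocks of length $N=2^{\mathrm{poly}(n)}$. Thread $t$ sends any sequence $w$ of such blocks. It enters the rounds only if the first block is the initial configuration and the last contains the accepting state.

Let $w\in L_r$ iff, in every block but the first, cell $r$ has the content that the machine prescribes for it, given cell $r$ and its neighbours in the previous block. Thread $u$ tests this with binary counters and a constant number of stored cells. The program can therefore be built in polynomial time.

A word with which $t$ enters the rounds lies in all $N$ languages iff it is an accepting computation. By Lemma~\ref{lem:rounds}, the budget $N-1$ can be met iff the machine does not accept. Since \textsc{ExpSpace} is closed under complement, the budget problem is \textsc{ExpSpace}-hard. This completes the proof of Theorem~\ref{thm:finite}. \qed

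\end{document}
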